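# The Optimal Covering-Number Bound for Deep Learning in Inverse Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amjad, Sokolić and Rodrigues bounded the generalization error of a deep regressor using a product of weight norms and the covering number of an arbitrary compact data space. We determine the best bound of this type when only spectral norms are controlled and the width is unlimited. The covering number can be replaced by an explicit smaller quantity. For $m$ samples, the resulting bound is optimal up to a factor $m^{o(1)}$, for every profile of covering numbers and every fixed depth of at least four. For data of covering dimension $k$ observed through $n=\nu k+s$ measurements, where $\nu=\lfloor n/k\rfloor$, the rate is $m^{-1/\max(p,2)+o(1)}$ with $p=k-3^{-\nu}(k-2s/3)$. This exponent is exact for integer $k$. For $k>2$ it improves on both the robustness rate $m^{-1/(k+2)}$ and the Lipschitz rate $m^{-1/k}$, with no smoothness or density assumption on the data.**

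## I. Introduction

In an inverse problem, a signal $x\in\mathbb R^{N_x}$ must be estimated from measurements

$$y=A(x)+e\in\mathbb R^n, \tag{1}$$

where $A$ is a forward map and $e$ is noise. Recovery is possible because the signals of interest, such as sparse vectors, form a set of low complexity. A common approach is to train a deep neural network on $m$ examples to map $y$ to $x$. One then needs to know how well its training error predicts its error on new measurements.

Amjad, Sokolić and Rodrigues [1, Theorem 3] answered this using the robustness theory of Xu and Mannor [2]. Up to constants and a confidence term, their bound for a network with weight matrices $W_1,\dots,W_d$ is

$$\Big(1+\prod_{\ell=1}^d\|W_\ell\|_F\Big)\psi+\sqrt{\mathcal N(\psi/2)/m}, \tag{2}$$

where $\mathcal N$ is the covering number of the sample space and $\psi>0$ is arbitrary. The bound allows any width and any compact sample space. If $\mathcal N(\psi)$ grows like $\psi^{-k}$, it decays like $m^{-1/(k+2)}$.

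Later work replaced the weight norms by Jacobian norms [3], and the covering number by a count of occupied cells [4]. Chaining and optimal transport improve the rate to $m^{-1/k}$ for $k>2$ [5], [6]. To our knowledge, this is the best published rate that requires only spectral norms and covering numbers. It is also the worst-case rate for the class of all Lipschitz functions, so an improvement must use more about the network than its Lipschitz constant.

This leaves two questions:

- *Do networks with bounded spectral norms generalize faster than Lipschitz functions when only the covering numbers of the data are known?*
- *What is the best bound that those covering numbers allow?*

We answer both at fixed depth: (i) we prove a bound in terms of a *reduced covering number*; (ii) we prove a matching lower bound for every profile of covering numbers; and (iii) we compute the resulting exponent for inverse problems. With $k$, $2k$ and $3k$ measurements, a signal class of dimension $k$ behaves at worst as if its dimension were $2k/3$, $8k/9$ and $26k/27$.

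Section II fixes the model. Section III proves the general upper and lower bounds, Section IV applies them to (1), and Section V concludes.

## II. Setup

We write $\|\cdot\|$ for Euclidean and spectral norms, $\mathbb B$ for the closed unit ball, and $|K|$ for the volume of a convex body $K$ in its own dimension. For vectors, absolute values, positive parts and inequalities are coordinatewise.

Let $\mathcal X\subset\mathbb B\subset\mathbb R^{N_x}$ and $\mathcal Y\subset\mathbb R^n$ be compact. The training pairs $(x_i,y_i)$, $i\le m$, are drawn independently from an arbitrary distribution $\mu$ on $\mathcal X\times\mathcal Y$. The generalization error of a regressor $\Xi$ is

$$GE(\Xi)=\Big|\,\mathbb E\|\Xi(y)-x\|-\frac1m\sum_{i=1}^m\|\Xi(y_i)-x_i\|\,\Big|.$$

A $d$-layer network is defined by

$$h^0=y,\qquad h^\ell=\sigma_\ell(W_\ell h^{\ell-1}+b_\ell),\qquad \Xi(y)=h^d .$$

Widths and biases are unrestricted. Each $\sigma_\ell$ acts element-wise, is 1-Lipschitz, and has a derivative of total variation at most 2. This covers ReLU, tanh, the sigmoid and the identity. It excludes softmax, which is listed in [1] but is not element-wise.

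We call a network *admissible* if $\|\Xi(y)\|\le1$ on $\mathcal Y$. This is automatic if $\Xi$ maps $\mathcal Y$ into $\mathcal X$, as in [1]. We measure the weights only through

$$\Lambda=\prod_{\ell=1}^d\|W_\ell\|\le\prod_{\ell=1}^d\|W_\ell\|_F .$$

Fix $\eta\ge0$ and a compact set $\mathcal Y_0\subset\mathbb B$ such that every point of $\mathcal Y$ is within $\eta$ of $\mathcal Y_0$. After rescaling, one can always take $\mathcal Y_0=\mathcal Y$ and $\eta=0$. From now on, $\mathcal N(\psi)$ is the least number of balls of radius $\psi$ that cover $\mathcal Y_0$. In particular, $\mathcal N(1)=1$.

Constants $c,c_1$ and those hidden in $\lesssim$ depend only on $n$. Constants $C$ may also depend on a parameter $\varepsilon>0$, and $c_0$ is absolute. Besides symmetrization and McDiarmid's inequality, we use two known results.

- *John's theorem* [7]. Every symmetric convex body $K\subset\mathbb R^q$ satisfies $E\subset K\subset\sqrt q\,E$ for some centred ellipsoid $E$.
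- *Contraction with an offset* [8]. If $\xi$ is uniform on $\{\pm1\}^m$, the functions $\phi_i:\mathbb R\to\mathbb R$ are 1-Lipschitz, and $P:\mathbb R^m\to\mathbb R$ is arbitrary, then

$$\mathbb E\sup_u\Big[\sum_i\xi_i\phi_i(u_i)-P(u)\Big]\le\mathbb E\sup_u\big[\langle\xi,u\rangle-P(u)\big]. \tag{3}$$

## III. Generalization Error Bounds: General Case

The bound (2) counts cells on which the network is nearly constant. We count cells on which it is nearly affine. Their number is governed by the following quantity.

**Definition 1** (*Reduced Covering Number*)**.** For $0<\delta\le1$, $r\in[\delta,1]^n$ and $\psi\in[\delta,1]$, let

$$G_\delta(r,\psi)=\prod_{i=1}^n\min\Big\{\Big(\frac{r_i}{\delta}\Big)^2,\ \max\Big(1,\frac{\psi}{r_i}\Big)\Big\}.$$

The reduced covering number and its associated rate are

$$\mathcal N^*(\delta)=\sup_{r}\,\inf_{\psi}\ \mathcal N(\psi)\,G_\delta(r,\psi),\qquad R_m=\sup_{0<\delta\le1}\ \delta\,\min\Big\{1,\sqrt{\frac{\mathcal N^*(\delta)}{m}}\Big\}. \tag{4}$$

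Taking $\psi=\delta$ shows that $1\le\mathcal N^*(\delta)\le\mathcal N(\delta)$. To interpret $G_\delta$, consider a grid with $(r_i/\delta)^2$ points at spacing $r_i$ along axis $i$. Up to constants, $G_\delta(r,\psi)$ is the number of its points that fit in a cube of side $\psi$.

It is convenient to treat all pre-activations of a network as one vector.

**Definition 2** (*$\gamma$-System*)**.** Let $0<\gamma\le1/8$. A $\gamma$-system is a map $U:\mathbb R^q\to\mathbb R^w$, for any $w$, satisfying

$$U(y)=Vy+H\,U(y)_++b,\qquad\|V\|\le\tfrac12,\quad\|H\|\le\gamma .$$

Such a map is Lipschitz. Its restriction to an affine subspace, in orthonormal coordinates, is again a $\gamma$-system. If $U^1,\dots,U^M$ are $\gamma$-systems, so is the concatenation $M^{-1/2}(U^1,\dots,U^M)$.

**Lemma 1.** *Let $Z\subset\mathbb R^n$ be finite and $0<\gamma\le1/8$. For every $d$-layer network $\Xi$ there are a $\gamma$-system $U$ and a coordinate projection $\pi$ such that $\Xi-2(3/\gamma)^d\Lambda\,\pi U$ is constant on $Z$.*

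*Proof:* The case $\Lambda=0$ is trivial. On $Z$, each activation is evaluated at finitely many numbers $t_0<t_1<\cdots$. At these numbers it equals its piecewise linear interpolant $\sigma(t_0)+\sum_a\alpha_a(t-t_a)_+$, and our assumptions give $\sum_a|\alpha_a|\le3$.

Split each $\alpha_a$ into an incoming weight $\sqrt{|\alpha_a|}$ and an outgoing weight $\pm\sqrt{|\alpha_a|}$. This replaces the activation by a ReLU layer between two matrices of norm at most $\sqrt3$. By positive homogeneity, $\Xi=3^d\Lambda\,u_{d+1}$ on $Z$, where

$$u_1=V_1y+b'_1,\qquad u_{\ell+1}=V_{\ell+1}(u_\ell)_++b'_{\ell+1},\qquad\|V_\ell\|\le1 .$$

Take $U=\frac12(\gamma^{\ell-1}u_\ell)_{\ell\le d+1}$, and let $\pi$ select the last block. ∎

For a $\gamma$-system, let $D_z$ be the diagonal matrix with entries $\mathbf 1\{U_j(z)>0\}$, and put $J_z=(I-HD_z)^{-1}V$. Then $\|J_z\|\le1$. For $0<\delta\le1$, define

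$$B_z(\delta)=\big\{v\in\mathbb B:\ \big\|(|J_zv|-|U(z)|)_+\big\|\le\delta\big\}. \tag{5}$$

This is a symmetric convex body. It increases with $\delta$ and satisfies $\delta\mathbb B\subset B_z(\delta)\subset\mathbb B$. Note that $v\in\rho B_z(\delta)$ if and only if $\|v\|\le\rho$ and $|J_zv|\le\rho|U(z)|+f$ for some $f\ge0$ with $\|f\|\le\rho\delta$.

These bodies are modelled on Macbeath regions [9]. Part (c) below says that they form a slowly varying metric in the sense of Hörmander [10].

**Theorem 1.** *(Local Linearity) Let $U$ be a $\gamma$-system. Write $B_z=B_z(\delta)$, and let $v\in B_z$ and $z'\in z+\frac14B_z$. Then*

*(a) $\|U(z+v)-U(z)-J_zv\|\le2\gamma\delta$;*

*(b) $\|(J_{z'}-J_z)v\|\le4\gamma\delta$;*

*(c) $\frac13B_z\subset B_{z'}\subset3B_z$.*

*Proof:* (a) Put $a=U(z)$, $h=J_zv$ and $e=U(z+v)-a-h$. Then

$$e=H\big[(a+h+e)_+-a_+-D_zh\big].$$

Coordinatewise, $|(a+h)_+-a_+-D_zh|\le(|h|-|a|)_+$. Hence $\|e\|\le\gamma(\|e\|+\delta)$, which gives (a).

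(b) Put $a'=U(z')$. By (a) and the choice of $z'$,

$$|a'-a|\le\tfrac14|a|+f,\qquad f\ge0,\quad\|f\|\le\delta/2. \tag{6}$$

On the coordinates where $D_z$ and $D_{z'}$ differ, we have $|a_j|\le|a'_j-a_j|$, and so $|a_j|\le\frac43f_j$. It follows that $\|(D_{z'}-D_z)J_zv\|\le\frac23\delta+\delta\le2\delta$. Now use the identity

$$J_{z'}-J_z=(I-HD_{z'})^{-1}H(D_{z'}-D_z)J_z .$$

(c) For $v\in B_z$, part (b) and (6) give $|J_{z'}v|\le\frac43|a'|+f'$ with $\|f'\|\le(1+\frac12+\frac23)\delta$. Thus $v\in3B_{z'}$.

Conversely, let $v\in B_{z'}$, and let $\rho$ be least with $v\in\rho B_z$. Part (b) and (6) give $|J_zv|\le\frac54|a|+f''$ with $\|f''\|\le\frac12(3+\rho)\delta$. Hence $\rho\le\frac12(3+\rho)$, so $\rho\le3$. ∎

We next show that the bodies $B_z(\delta)$ cannot be small on a large set. We begin with affine pre-activations.

**Lemma 2.** *Let $1\le q\le n$ and $0<\theta\le1$. Let $\lambda_j(z)=\langle w_j,z\rangle+b_j$ be finitely many affine functions on $\mathbb R^q$ with $\sum_j\|w_j\|^2\le1$. Put*

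$$Q_z=\Big\{v\in\mathbb B:\ \sum_j\big(|\langle w_j,v\rangle|-|\lambda_j(z)|\big)_+^2\le\theta^2\Big\}.$$

*Then $\int_{\mathbb B}|Q_z|^{-3}\,dz\lesssim\theta^{-2q}\log^q(e/\theta)$.*

*Proof:* Discard the indices with $w_j=0$, and set $\beta_j(z)=1/\max\{|\lambda_j(z)|,\theta\|w_j\|/2\}$. For every real $t$,

$$(|t|-|\lambda_j(z)|)_+^2\le\beta_j(z)|t|^3+\theta^2\|w_j\|^2/4 .$$

Append the $q$ coordinate vectors to the list $(w_j)$, each with the constant weight $\beta_j=\sqrt q$. Let

$$K_z=\Big\{v:\sum_j\beta_j(z)|\langle w_j,v\rangle|^3\le1\Big\}.$$

Since $\|v\|^3\le\sqrt q\sum_i|v_i|^3$, we have $(\theta^2/2)^{1/3}K_z\subset Q_z$. Hence $|Q_z|^{-3}\le2^q\theta^{-2q}|K_z|^{-3}$. We claim that

$$|K_z|^{-3}\lesssim\sum_{j_1,\dots,j_q}|\det(w_{j_1},\dots,w_{j_q})|^3\,\beta_{j_1}(z)\cdots\beta_{j_q}(z). \tag{7}$$

With the weights held fixed, both sides scale in the same way under a linear change of the variable $v$. By John's theorem we may therefore assume $\mathbb B\subset K_z\subset\sqrt q\,\mathbb B$. The left side is then $\lesssim1$.

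For any proper subspace $E$, testing a unit vector orthogonal to $E$ gives $\sum_j\beta_j\operatorname{dist}(w_j,E)^3\ge q^{-3/2}$. Write the absolute determinant as the product of the distances from each vector to the span of its predecessors. Summing over $j_q,j_{q-1},\dots,j_1$ in turn shows that the right side is at least $q^{-3q/2}$. This proves (7).

For a tuple with nonzero determinant, substitute $t_i=\langle w_{j_i},z\rangle$. Each $\beta_j$ is a function of $\langle w_j,z\rangle$ alone, and its integral over $[-\|w_j\|,\|w_j\|]$ is $\lesssim\log(e/\theta)$. Therefore

$$\int_{\mathbb B}|K_z|^{-3}dz\lesssim\log^q(e/\theta)\sum_{j_1,\dots,j_q}\det(w_{j_1},\dots,w_{j_q})^2 .$$

By Hadamard's inequality, the last sum is at most $(\sum_j\|w_j\|^2)^q\le(q+1)^q$. ∎

**Lemma 3.** *For every $\varepsilon>0$ there are $\gamma$ and $C$, depending only on $n$ and $\varepsilon$, such that every $\gamma$-system on $\mathbb R^q$, $1\le q\le n$, satisfies*

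$$\int_{4\mathbb B}|B_z(\delta)|^{-3}\,dz\le C\delta^{-2q-\varepsilon}\qquad(0<\delta\le1).$$

*Proof:* Let $\theta\le1/2$, to be chosen below, and set $\gamma=\theta/6$. Fix $z_0$, and write $B=B_{z_0}(\delta)$, $a=U(z_0)$ and $J=J_{z_0}$. We first prove

$$\int_{z_0+B/4}|B_z(\theta\delta)|^{-3}dz\lesssim\theta^{-2q}\log^q(e/\theta)\,|B|^{-2}. \tag{8}$$

Put $\tilde a(z)=a+J(z-z_0)$. For $z\in z_0+B/4$ and $v\in B/4$, Theorem 1(a) and (b) give

$$\|(|J_zv|-|U(z)|)_+\|\le\|(|Jv|-|\tilde a(z)|)_+\|+\theta\delta/2. \tag{9}$$

Let $h_j=\max_{v\in B}(Jv)_j$, and call $j$ *active* if $|a_j|<h_j/2$. An inactive coordinate contributes nothing to the right side of (9), because $|\tilde a_j(z)|\ge h_j/4\ge|(Jv)_j|$.

If $j$ is active and $v_j^*$ attains $h_j$, then $|(Jv)_j|-|a_j|\ge h_j/4$ on $\frac78v_j^*+\frac18B$. This set occupies a fraction $8^{-q}$ of $B$. Averaging the square of the constraint in (5) over $v\in B$ therefore gives

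$$\sum_{j\text{ active}}h_j^2\le16\cdot8^q\delta^2 .$$

Choose a matrix $T$ with $q^{-1/2}T\mathbb B\subset B\subset T\mathbb B$, and let $c_1=4\sqrt{q8^q}$. For active $j$, define $\lambda_j(t)=\tilde a_j(z_0+Tt)/(c_1\delta)$. Its gradient has norm at most $\sqrt q\,h_j/(c_1\delta)$, so Lemma 2 applies. Use it with $\theta/(2c_1)$ in place of $\theta$. By (9),

$$\frac1{4\sqrt q}\,TQ_t\subset B_z(\theta\delta)\qquad\text{whenever }z=z_0+Tt\in z_0+B/4 .$$

Changing variables and using $|\det T|\gtrsim|B|$ proves (8).

Now let $I(\delta,\rho)=\int_{\rho\mathbb B}|B_z(\delta)|^{-3}dz$. By Theorem 1(c), every $z_0\in z+\frac1{12}B_z(\delta)$ satisfies $z\in z_0+\frac14B_{z_0}(\delta)$ and $|B_{z_0}(\delta)|\le3^q|B_z(\delta)|$. Hence, for $z\in\rho\mathbb B$,

$$\int_{(\rho+1)\mathbb B}\frac{\mathbf 1\{z\in z_0+\frac14B_{z_0}(\delta)\}}{|B_{z_0}(\delta)|}\,dz_0\ge36^{-q}.$$

Multiply by $|B_z(\theta\delta)|^{-3}$, integrate over $z$, and apply (8). This yields

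$$I(\theta\delta,\rho)\le c\,\theta^{-2q}\log^q(e/\theta)\,I(\delta,\rho+1).$$

The constant $c$ does not depend on $\theta$, so we can choose $\theta$ with $c\log^n(e/\theta)\le\theta^{-\varepsilon/2}$. Since $B_z(1)=\mathbb B$, iteration gives

$$I(\theta^i,4)\lesssim(4+i)^q\,\theta^{-i(2q+\varepsilon/2)}\le C\theta^{-i(2q+\varepsilon)} .$$

Monotonicity in $\delta$ handles the remaining scales. ∎

Applying Lemma 3 to slices of every dimension gives the cell count.

**Theorem 2.** *(Number of Cells) For every $\varepsilon>0$ there are $\gamma$ and $C$, depending only on $n$ and $\varepsilon$, with the following property. For every $\gamma$-system on $\mathbb R^n$ and every $0<\delta\le1$, the set $\mathcal Y_0$ is covered by at most $C\delta^{-\varepsilon}\mathcal N^*(\delta)$ sets of the form $z+B_z(\delta)$. On each of them, $U$ is within $\delta$ of an affine map.*

*Proof:* Take $\gamma$ from Lemma 3 with $\varepsilon/2$, and write $B_z=B_z(\delta)$. Choose a maximal set of centres $z\in\mathcal Y_0$ for which the bodies $z+\frac1{12}B_z$ are disjoint. This set is finite because $B_z\supset\delta\mathbb B$.

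For any $y\in\mathcal Y_0$, the body $y+\frac1{12}B_y$ meets one of these bodies, say at $z'$. Theorem 1(c) gives $B_y\subset3B_{z'}\subset9B_z$, so $y\in z+B_z$. The affine approximation is Theorem 1(a). It remains to count the centres.

The ellipsoid given by John's theorem for $B_z$ has semi-axes in $[\delta/\sqrt n,1]$. Round them, within constant factors, to numbers $r_1\le\dots\le r_n$ in $\{\delta,2\delta,4\delta,\dots\}\cap[\delta,1]$. Call $r$ the *shape* of $z$. There are at most $(1+\log_2(1/\delta))^n$ shapes.

Fix a shape $r$ and a ball of radius $\psi\in[\delta,1]$ that meets $\mathcal Y_0$. Suppose the ball contains $M$ centres of shape $r$. The corresponding sets

$$S_z=z+\tfrac1{12}(B_z\cap\psi\mathbb B)$$

are disjoint and have volume $\gtrsim\prod_i\min(r_i,\psi)$. They lie in the concentric ball $\Omega$ of radius $2\psi$, and $\Omega\subset4\mathbb B$.

Let $1\le q\le n$. For each of these centres there is a $q$-dimensional coordinate subspace $E$ with

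$$|B_z\cap E|\lesssim r_1\cdots r_q .$$

To see this, write the ellipsoid as $\{v:v^\top\Sigma v\le1\}$. The volume of its section by $E$ is proportional to the inverse square root of the corresponding principal minor of $\Sigma$. These minors sum to the $q$-th elementary symmetric function of the eigenvalues of $\Sigma$, which is $\gtrsim(r_1\cdots r_q)^{-2}$.

By Theorem 1(c), the same section bound holds for $B_y$ whenever $y\in S_z$. Summing over the coordinate subspaces of dimension $q$, we obtain

$$M\,\frac{\prod_{i=1}^n\min(r_i,\psi)}{(r_1\cdots r_q)^3}\lesssim\sum_E\int_\Omega|B_y\cap E|^{-3}dy\le C\psi^{n-q}\delta^{-2q-\varepsilon/2}. \tag{10}$$

The last step applies Lemma 3 on each slice parallel to $E$, since the body (5) of the restricted system is exactly $B_y\cap E$. The bound on $M$ in (10) also holds for $q=0$, by comparing volumes.

Choose $q$ to be the number of indices with $r_i^3\le\psi\delta^2$. These indices satisfy $r_i\le\psi$, so (10) becomes

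$$M\le C\delta^{-\varepsilon/2}\prod_{i\le q}\Big(\frac{r_i}\delta\Big)^2\prod_{i>q}\max\Big(1,\frac\psi{r_i}\Big)=C\delta^{-\varepsilon/2}G_\delta(r,\psi).$$

Cover $\mathcal Y_0$ by $\mathcal N(\psi)$ such balls and take the infimum over $\psi$. At most $C\delta^{-\varepsilon/2}\mathcal N^*(\delta)$ centres have shape $r$. Summing over shapes completes the proof. ∎

The next lemma handles the Euclidean loss without any dependence on $N_x$.

**Lemma 4.** *Let $\mathbb R^m=\bigoplus_jE_j$ be an orthogonal decomposition, with projections $\Pi_j$. For each $\xi\in\{\pm1\}^m$, let $F_\xi$ be an $m\times N_x$ matrix with rows $F_\xi(i)$. Then, for uniform $\xi$,*

$$\mathbb E\sum_i\xi_i\|F_\xi(i)-x_i\|\le\sqrt{\frac\pi2}\,\sum_j\big(\dim E_j\cdot\mathbb E\|\Pi_jF_\xi\|_F^2\big)^{1/2}.$$

*Proof:* For $\alpha_j>0$, put $P(u)=\sum_j\|\Pi_ju\|^2/(2\alpha_j)$. The right side of (3) then equals $\frac12\sum_j\alpha_j\dim E_j$. Fix $g\in\mathbb R^{N_x}$ and apply (3) with $\phi_i(t)=|t-\langle x_i,g\rangle|$. This gives

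$$\mathbb E\sum_i\xi_i|\langle F_\xi(i)-x_i,g\rangle|\le\mathbb E\,P(F_\xi g)+\frac12\sum_j\alpha_j\dim E_j .$$

Average over a standard Gaussian $g$, using $\mathbb E|\langle v,g\rangle|=\sqrt{2/\pi}\,\|v\|$ and $\mathbb E_g\|\Pi_jF_\xi g\|^2=\|\Pi_jF_\xi\|_F^2$. Then optimize each $\alpha_j$. ∎

We can now prove the main bound. The cells of Theorem 2 depend on the network. We remove this dependence by applying that theorem to many networks concatenated into one system, and then use Dudley's chaining [11].

**Theorem 3.** *(GE Bound) For every $\varepsilon>0$ there is $C=C(n,\varepsilon)$ such that the following holds for every $\mu$ and every $\zeta\in(0,1)$. With probability at least $1-\zeta$, all admissible networks, of all depths $d$ and all widths, satisfy*

$$GE(\Xi)\le2\Lambda\eta+C^d\Lambda\,m^{\varepsilon}R_m+c_0\sqrt{\frac{\log(e/\zeta)}m}. \tag{11}$$

*Proof:* Since $GE\le2$, we may assume $\Lambda\eta\le1$. Replace every $y$ by a measurably chosen nearest point $\hat y\in\mathcal Y_0$. As $\Xi$ is $\Lambda$-Lipschitz, this changes $GE$ by at most $2\Lambda\eta$. After the replacement, outputs have norm at most 2 and losses lie in $[0,3]$.

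Take $\gamma$ from Theorem 2. Let $\mathcal F_\omega$ consist of the networks under consideration with $(6/\gamma)^d\Lambda\le\omega$. We bound the Rademacher complexity of its loss class on a fixed sample.

Choose any network $\Xi_\xi\in\mathcal F_\omega$ for each $\xi\in\{\pm1\}^m$, and let $F_\xi$ have rows $\Xi_\xi(\hat y_i)$. Lemma 1, with $Z=\{\hat y_i\}$, gives systems $U^\xi$. Apply Theorem 2 with $\delta=2^{-j}$ to the single system $2^{-m/2}(U^\xi)_\xi$, and assign each $\hat y_i$ to one cell containing it. This partition does not depend on $\xi$.

For $j\ge1$, let $\mathcal V_j\subset\mathbb R^m$ consist of the vectors that are affine functions of $\hat y_i$ on each part. Let $\mathcal V_0$ consist of the constant vectors. Then

$$\dim\mathcal V_j\le C2^{j\varepsilon}\mathcal N^*(2^{-j}),\qquad\mathbb E\|F_\xi-\Pi_{\mathcal V_j}F_\xi\|_F^2\le m\,\omega^24^{-j}. \tag{12}$$

For $j=0$, the second inequality follows from $\|\Xi_\xi(\hat y_i)-\Xi_\xi(0)\|\le\omega$.

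Let $j_*\ge0$ be the largest integer such that $2^{-j_*}\ge m^{-1/2}$ and $\mathcal N^*(2^{-j})\le m$ for all $1\le j\le j_*$. Since $R_m\ge m^{-1/2}$, maximality gives $2^{-j_*}\le2R_m$.

Set $\mathcal V_{j_*+1}=\mathbb R^m$ and $E_0=\mathcal V_0$. For $1\le j\le j_*+1$, let $E_j$ be the orthogonal complement of $\mathcal V_0+\dots+\mathcal V_{j-1}$ in $\mathcal V_0+\dots+\mathcal V_j$. Then $\dim E_j\le\dim\mathcal V_j$ and $E_j\perp\mathcal V_{j-1}$. Lemma 4 and (12) yield

$$\frac1m\mathbb E\sum_i\xi_i\|F_\xi(i)-x_i\|\le\frac{c_0}{\sqrt m}+C\omega\Big(2^{-j_*}+\sum_{j=1}^{j_*}2^{j\varepsilon/2}\,2^{-j}\sqrt{\frac{\mathcal N^*(2^{-j})}m}\Big).$$

Each summand is at most $m^{\varepsilon/4}R_m$, and $j_*\le\log_2m$. The networks $\Xi_\xi$ were arbitrary, so the Rademacher complexity is at most $c_0/\sqrt m+\omega\rho$, where $\rho=Cm^\varepsilon R_m$.

For each integer $i\ge1$, apply symmetrization and McDiarmid's inequality in both directions, with $\omega=i/(\rho\sqrt m)$ and total failure probability $2^{-i}\zeta$. With probability at least $1-\zeta$, for every $i$, the error on the $i$-th class is at most $c_0(i+\sqrt{\log(1/\zeta)})/\sqrt m$. Each network belongs to a class with $i\le1+(6/\gamma)^d\Lambda\rho\sqrt m$. This proves (11). ∎

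We now show that $R_m$ is the correct rate. The examples are the grids described after Definition 1.

**Lemma 5.** *Let $\Gamma=\prod_{i=1}^n\{0,\rho_i,\dots,(t_i-1)\rho_i\}$, where $\rho_i\ge\delta\sqrt{t_i}$ and $\delta>0$. For every $\Gamma'\subset\Gamma$ there is a four-layer ReLU network $f\ge0$, with $\Lambda\le1$, that equals $c\delta\mathbf 1_{\Gamma'}$ on $\Gamma$. Here $c=c(n)\in(0,\frac12]$.*

*Proof:* The first hidden layer has the units $(y_i-a\rho_i)_+/\sqrt{t_i+2}$, for $i\le n$ and $a=-1,\dots,t_i$, where $y_i$ now denotes a coordinate of $y$. Its matrix has norm 1. On $\Gamma$, rescaled second differences in $a$ give the indicators $\mathbf 1\{y_i=a\rho_i\}$. Thus a linear map of norm at most $4\max_i\sqrt{t_i+2}/\rho_i\lesssim1/\delta$ produces a vector $o(y)\in\{0,1\}^w$ that has exactly $n$ ones and determines $y$.

For $\xi\in\{\pm1\}^w$, the character $\prod_{a:\,o_a(y)=1}\xi_a$ equals $\varphi(\langle\xi,o(y)\rangle)$, where $\varphi$ linearly interpolates the values $\varphi(n-2j)=(-1)^j$. On $[-n,n]$, the function $\varphi$ is a constant plus $n$ ReLUs with coefficients of size at most 2. The map $o\mapsto2^{-w/2}(\langle\xi,o\rangle)_\xi$ is an isometry. By homogeneity, a second hidden layer, between matrices of norms at most $\sqrt n$ and $2\sqrt n$, therefore computes

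$$\chi(y)=2^{-w/2}\big(\varphi(\langle\xi,o(y)\rangle)\big)_\xi .$$

The vectors $\chi(y)$, $y\in\Gamma$, are orthonormal.

Let $v(y)=(\langle\chi(y'),\chi(y)\rangle)_{y'\in\Gamma'}$, the image of $\chi(y)$ under a matrix of norm at most 1. It is a coordinate vector if $y\in\Gamma'$, and zero if $y\in\Gamma\setminus\Gamma'$. Hence $2\,\mathbb E_\xi\langle\xi,v(y)\rangle_+=\mathbf 1_{\Gamma'}(y)$, for $\xi$ uniform on $\{\pm1\}^{\Gamma'}$. This average is a third hidden layer, with incoming norm 1 and outgoing norm 2.

Merging consecutive affine maps leaves four matrices whose norms have product $\lesssim1/\delta$. Rescale the last one. ∎

The last step adapts the observation of Vardi, Shamir and Srebro [12] that a wide layer of bounded spectral norm can shatter many points in high dimension.

**Theorem 4.** *(Optimality) Let $\Phi:(0,1]\to[1,\infty)$ be nonincreasing, with $\Phi(1)=1$. Define $\Phi^*$ and $R_m(\Phi)$ by (4), with $\Phi$ in place of $\mathcal N$. For every $m\ge1$ and $d\ge4$ there are a finite set $\mathcal Y\subset\mathbb B$, whose covering numbers are at most $\Phi$, and a distribution $\mu$ such that*

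$$\mathbb E\sup_\Xi GE(\Xi)\ge c\,R_m(\Phi).$$

*The supremum is over admissible $d$-layer ReLU networks with $\Lambda\le2$.*

*Moreover, suppose $m\le2^{-n-2}\Phi^*(\delta)$. Then $\mathcal Y$ and $\mu$ can be chosen with $x=y$ so that, for every training set, one such network has zero training loss and expected loss at least $c\delta$.*

*Proof:* Fix $\delta$, and suppose first that $M:=2^{-n-1}\Phi^*(\delta)\ge2$. Choose $r$ such that

$$\Phi(\psi)\,G_\delta(r,\psi)\ge2^nM\qquad\text{for all }\psi\in[\delta,1]. \tag{13}$$

Let $g_i(\psi)$ be the $i$-th factor of $G_\delta(r,\psi)$. We have $G_\delta(r,\delta)=1$ and $G_\delta(r,1)\ge M$, so by continuity $G_\delta(r,\psi_0)=M$ for some $\psi_0$.

Let $\mathcal Y$ be the grid with $t_i=\lceil g_i(\psi_0)\rceil$ and $\rho_i=r_i/(2\sqrt n)$. Its cardinality $M'$ lies between $M$ and $2^nM$. Since $t_i\le2(r_i/\delta)^2$, Lemma 5 applies with $\delta/\sqrt{8n}$ in place of $\delta$.

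We check the covering numbers. Because $(\lceil g_i(\psi)\rceil-1)r_i\le\psi$, a block with $\lceil g_i(\psi)\rceil$ consecutive values on each axis $i$ has diameter at most $\psi/2$. In particular $\mathcal Y\subset\frac12\mathbb B$, and one ball suffices when $\psi\ge\psi_0$. For $\delta\le\psi<\psi_0$, (13) shows that the number of blocks needed is at most

$$\prod_i\Big\lceil\frac{g_i(\psi_0)}{g_i(\psi)}\Big\rceil\le\frac{2^nM}{G_\delta(r,\psi)}\le\Phi(\psi).$$

For $\psi<\delta$, we have $M'\le2^nM\le\Phi(\delta)\le\Phi(\psi)$. All the covering balls can be centred in $\mathcal Y$.

Let $y$ be uniform on $\mathcal Y$, and let $x=y$. Given the sample, let $\Gamma'$ consist of the points with empirical frequency below $1/M'$. Take $f$ from Lemma 5, and put $\Xi(y)=y+f(y)e_1$. The grid is nonnegative, so $y$ passes unchanged through ReLU layers. Normalize the matrices of $f$ to have norm at most 1. Running $f$ beside the identity then costs a factor $\sqrt2$ in each of the first and last layers, so $\Lambda\le2$. Identity layers extend the depth to $d$, and $\Xi$ is admissible.

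The loss of $\Xi$ is $f(y)$. Hence $GE(\Xi)$ is $c\delta$ times the total variation distance between $\mu$ and the empirical distribution. There are two cases.

- If $m\le M'/2$, then $\Gamma'$ is the set of unseen points. The training loss is zero and the expected loss is at least $c\delta/2$. This proves the second assertion.
- If $m>M'/2$, each sample count is binomial, with variance $v\ge m/(2M')\ge1/4$ and fourth central moment at most $3v^2+v\le7v^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{v/7}$. The expected total variation distance is therefore $\gtrsim\sqrt{M'/m}$.

In both cases, $\mathbb E\sup GE\gtrsim\delta\min\{1,\sqrt{\Phi^*(\delta)/m}\}$.

If instead $M<2$, this last quantity is $\lesssim m^{-1/2}$. It is then attained, up to a constant, by $\mathcal Y=\{0\}$, $x$ uniform on $\{0,e_1\}$, and $\Xi=0$. Finally, choose $\delta$ to achieve half the supremum defining $R_m(\Phi)$. ∎

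For fixed $n$, $d\ge4$ and norm budget $\Lambda\ge2$, Theorems 3 and 4 determine the best bound in terms of covering numbers, up to a factor $m^{o(1)}$. Dependence on both $n$ and $d$ is unavoidable. Spectral norms alone give no guarantee in unbounded dimension [12], and at unbounded depth such networks approximate every scalar 1-Lipschitz function [13].

Bounds that use more information about the weights are incomparable with ours. Golowich, Rakhlin and Shamir [14] and Sellke [15] obtain the rate $m^{-1/2}$ with a product of Frobenius norms. Bartlett, Foster and Telgarsky [16] and Shamir [17] supplement spectral norms with $(2,1)$-norms or Frobenius norms. These bounds can be smaller for a given network, but their norm factors can grow without limit with the width while $\Lambda$ stays fixed.

Two earlier ideas motivated Lemma 3. Bourdaud and Meyer [18] and Oswald [19] showed that $u\mapsto|u|$ preserves $L^2$-smoothness of every order below $3/2$. For one hidden layer, Matoušek [20] and Siegel [21] exploit the fact that a hyperplane crosses few cells of a suitable partition. Our argument needs the third moment of the inverse volume, on slices of every dimension, because the data may concentrate exactly where the network bends most.

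## IV. Generalization Error Bounds for Inverse Problems

We return to (1), under three assumptions:

- The signal class $\mathcal X$ contains $0$. For every $\psi\in(0,1]$, it is covered by at most $K\psi^{-k}$ balls of radius $\psi$ centred in $\mathcal X$, where $0<k\le n$. For the $k$-sparse vectors in the unit ball, as studied in [1], one may take $K=(3eN_x/k)^k$.
- The map $A$ is $L$-Lipschitz on $\mathcal X$, with $A(0)=0$. It need not be linear.
- The noise satisfies $\|e\|\le\eta$.

Write $n=\nu k+s$, with $\nu=\lfloor n/k\rfloor$ and $0\le s<k$, and define

$$p=p(k,n)=k-3^{-\nu}\Big(k-\frac{2s}3\Big). \tag{14}$$

Then $2k/3\le p<k$. If $k$ divides $n$, then $p=k(1-3^{-n/k})$.

**Lemma 6.** *If $\mathcal N(\psi)\le K\psi^{-k}$ on $(0,1]$, then $\mathcal N^*(\delta)\le K\delta^{-p}$. If $k$ is an integer and $\Phi(\psi)=\psi^{-k}$, then $\Phi^*(\delta)=\delta^{-p}$.*

*Proof:* Assume $\delta<1$, and write $r_i=\delta^{1-a_i}$ and $\psi=\delta^{1-u}$, with $a_i,u\in[0,1]$. Then $\psi^{-k}G_\delta(r,\psi)=\delta^{-S(u)}$, where

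$$S(u)=k(1-u)+\sum_{i=1}^nh(a_i,u),\qquad h(a,u)=\min\{2a,(u-a)_+\}.$$

Note that $h(a,u)$ is the length of $[a,3a]\cap[0,u]$.

For the upper bound, let $u$ be random on $\{1,3^{-1},\dots,3^{-\nu}\}$, with $\Pr(u\ge3^{-j})=3^{j-\nu}$ for $0\le j\le\nu$. Then $\mathbb Eu=3^{-\nu}(1+2\nu/3)$. The function $a\mapsto\mathbb Eh(a,u)$ is piecewise linear and vanishes at $0$ and $1$. Its interior breakpoints are among the points $3^{-j}$, $1\le j\le\nu+1$, where it equals

$$2\cdot3^{-j}\Pr(u\ge3^{1-j})=2\cdot3^{-\nu-1}.$$

Hence, for every choice of the $a_i$,

$$\min_uS(u)\le\mathbb ES(u)\le k-k3^{-\nu}(1+2\nu/3)+2n\,3^{-\nu-1}=p .$$

For the lower bound, put $a=\frac13(1-\frac{2s}{3k})\in(\frac19,\frac13]$ and $a_*=3^{1-\nu}a$, so that $k(1-a_*)=p$. Take $s$ of the $a_i$ equal to $1/3$, and $k$ of them equal to each of $a,a/3,\dots,a_*$. The intervals $[3^{-j}a,3^{1-j}a]$, $0\le j<\nu$, tile $[a_*,3a]$. Thus $S(u)\ge k(1-a_*)=p$ for $u\le3a$. On $[3a,1]$, the function $S$ has slope $s-k<0$, and

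$$S(1)=k(3a-a_*)+2s/3=p .$$

So $S\ge p$ on all of $[0,1]$. ∎

**Corollary 1.** *Under the three assumptions, for every $\varepsilon>0$, with probability at least $1-\zeta$, all admissible networks satisfy*

$$GE(\Xi)\le2\Lambda\eta+C^d\Lambda L\,m^\varepsilon\Big(\frac Km\Big)^{1/\max(p,2)}+c_0\sqrt{\frac{\log(e/\zeta)}m}. \tag{15}$$

*Proof:* Divide the measurements by $L$, which replaces $\Lambda$ by $\Lambda L$ and $\eta$ by $\eta/L$. Take $\mathcal Y_0=A(\mathcal X)/L$, and let $\bar p=\max(p,2)$. Lemma 6 gives $\mathcal N^*(\delta)\le K\delta^{-\bar p}$. Since $\min(1,t^{1/2})\le t^{1/\bar p}$, we get $R_m\le(K/m)^{1/\bar p}$. Apply Theorem 3. ∎

Corollary 2 of [1] gives the exponent $1/(k+2)$ in place of $1/\max(p,2)$. When all Frobenius norms are at most one, it also gives the noise term $4\eta$, whereas (15) gives $2\eta$. The noise term disappears altogether if Theorem 3 is applied with $\mathcal Y_0=\mathcal Y$, at the price of using the covering numbers of the noisy set.

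The exponent $p$ cannot be improved, even for networks that memorize the training set.

**Corollary 2.** *Let $k$ be an integer, $d\ge4$, $m\ge1$ and $\eta=0$.*

*(a) There is a problem with $K=L=1$ and linear $A$ in which, for every training set, some admissible $d$-layer ReLU network with $\Lambda\le2$ has zero training loss and expected loss at least $c\,m^{-1/p}$.*

*(b) Suppose that $k$ divides $n$ and that $\mathcal X$ is the set of $k$-sparse vectors in the unit ball. There are a 1-Lipschitz map $A$ and a signal distribution for which, for every training set, some admissible $d$-layer ReLU network with $\Lambda\le1$ has $GE\ge c\,m^{-1/p}$.*

*Proof:* Part (a) follows from Lemma 6 and the second assertion of Theorem 4, with $\delta=(2^{n+2}m)^{-1/p}$.

For (b), put $\delta=(2m)^{-1/p}$. Let $\Gamma\subset\mathbb R^\nu$ be the grid with $t_j=\lceil\delta^{-2\cdot3^{-j}}\rceil$ points at spacing $r_j=\delta^{1-3^{-j}}$ on axis $j$. Starting at the origin, traverse it back and forth with the first coordinate changing most slowly. The path has length at most

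$$\sum_{j=1}^\nu t_1\cdots t_j\,r_j\le\sum_{j=1}^\nu2^j<2^{\nu+1}.$$

Shrink the grid and the path by the factor $2^{\nu+3}\sqrt k$. Let $g:\mathbb R\to\mathbb R^\nu$ parametrize the path by arclength, extended by constants, and set $A(x)=(g(x_1),\dots,g(x_k))$.

This map is 1-Lipschitz, and its image lies in $\frac14\mathbb B$. The grid $\Gamma^k$ has at least $\delta^{-p}=2m$ points, each with a $k$-sparse preimage of norm at most $1/4$. Choose one such preimage per point, and let $x$ be uniform on them.

By Lemma 5, there is a network $f\ge0$ with $\Lambda\le1$ that vanishes on the training inputs and equals $c\delta$ on the rest of $\Gamma^k$. Being 1-Lipschitz, it is at most $1/2$ on the image of $A$. The networks $\frac12e_1$ and $(\frac12+f)e_1$ are therefore admissible, and they have the same training loss.

For $\|x\|\le1/4$, the convex function $t\mapsto\|te_1-x\|$ has derivative at least $1/3$ at $t=1/2$. The two expected losses thus differ by at least $c\delta/6$, so one of the networks has $GE\ge c\delta/12$. ∎

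The map in (b) is nonlinear, and linearity does help for exactly sparse signals. In that case $\mathcal Y_0$ lies in $\binom{N_x}k$ subspaces of dimension $k$. Theorem 2 applies in each subspace with $n=k$, where taking $\psi=1$ in (4) gives $\mathcal N^*(\delta)\le\delta^{-2k/3}$. Adding the cell counts in (12) yields (15) with $K=\binom{N_x}k$, $p=p(k,k)$ and $C=C(k,\varepsilon)$.

## V. Conclusions

For networks of fixed depth with a bounded product of spectral norms, worst-case generalization on data with given covering numbers is governed by the reduced covering number (4). For $k$-dimensional signals seen through $n$ measurements, this replaces $k$ by the strictly smaller exponent (14), which is exact for integer $k$.

The upper and lower bounds still differ by a factor $C^dm^\varepsilon$. We have not optimized $C$, which grows with $n$, so the results concern rates rather than numerical certificates. They also do not assert that a small training loss can be reached. The exact rate at depth three and the case of softmax layers are not settled here.
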